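\documentclass[a4paper,UKenglish]{lipics-v2021}
\nolinenumbers
\hideLIPIcs

\newcommand{\stlcp}{\textup{STLC}\ensuremath{_{+}}}
\newcommand{\Cubric}{\v Cubri\'c}
\newcommand{\ored}{\rightsquigarrow}
\newcommand{\reds}{\rightsquigarrow^{*}}
\newcommand{\join}{\mathrel{\downarrow}}
\newcommand{\hole}{\square}
\newcommand{\ite}{\mathsf{if}}
\newcommand{\rai}{\mathsf{raise}\,}
\newcommand{\inj}[1]{\mathsf{in}_{#1}\,}
\newcommand{\fv}{\mathrm{fv}}
\newcommand{\Spl}{\mathcal{S}}
\newcommand{\Cst}{\mathcal{C}}

\title{Interpolation by Reducibility for the \(\lambda\)-Calculus}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\subtitle{A Short Proof of Craig-\v Cubri\'c Interpolation}
\titlerunning{Interpolation by Reducibility for the \(\lambda\)-Calculus}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Proof theory}
\keywords{Craig Interpolation, Reducibility, Typed Lambda Calculus}

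\begin{document}
\maketitle

\begin{abstract}
Proof-relevant interpolation, due to \Cubric, says that a term of the
simply-typed \(\lambda\)-calculus with sums factors, up to
\(\beta\eta\)-conversion, through a type whose atoms occur both in its context
and in its type. The usual proofs have two stages: normalise the term, then
analyse its normal form. We give a short, self-contained proof in one stage,
by a reducibility argument for the property of having an interpolant. It needs
neither a normalisation theorem nor a description of normal forms. It respects
polarities, and for a normal term the composite of the two factors reduces to
that term. It extends to constants and equations, provided that the constants
on the target side are counted with reversed polarity.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subparagraph*{Craig-Lyndon Interpolation}
When \(A\) entails \(B\), Craig's theorem~\cite{Craig} provides a formula \(M\),
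in the vocabulary shared by \(A\) and \(B\), with \(A \vdash M\) and
\(M \vdash B\). Lyndon~\cite{Lyndon} showed that the polarities of atoms can be
respected too. The standard constructive proofs are those of
Maehara~\cite{Maehara} for sequent calculus and of Prawitz~\cite{Prawitz} for
natural deduction. Both start by removing detours from the derivation, since a
detour may mix the vocabularies of \(A\) and \(B\) in a single formula.

\subparagraph*{Proof-relevant Interpolation}
One can also ask that the two new derivations compose to the old one.
\Cubric~\cite{Cubric} obtained this for \stlcp, the simply-typed
\(\lambda\)-calculus with finite products and sums: given
\(\Gamma \vdash t : T\), there are a Lyndon interpolant \(M\) and terms
\(\Gamma \vdash l : M\) and \(z : M \vdash r : T\) such that \(r[l/z]\) is
convertible to \(t\). Lennon-Bertrand and Saurin~\cite{LBS} recently simplified
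and formalised the proof. They establish normalisation for \(\beta\)-reduction
with commuting conversions, by a logical relation involving case trees. They
then build the interpolant by a mutual induction on normal and neutral forms.

\subparagraph*{Interpolation meets reducibility}
A reducibility proof of normalisation uses only a few closure properties of the
set of normalising terms. Our observation is that the terms \emph{which have an
interpolant} enjoy similar properties, so the argument can be run on them
directly.

We colour each variable as source or target, and call a term \emph{split} if
it is, up to reduction, a function with free variables of one colour applied to
an argument with free variables of the other, the argument having a type in the
shared vocabulary. Three explicit constructions give the closure properties of
split terms. We then call a term \emph{reducible} if it becomes split in every
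suitable stack of eliminations. One induction on types shows that the variables
of \(\Gamma\) are reducible. One induction on terms shows that \(t\) is
reducible. The empty stack then gives the theorem.

\subparagraph*{Contributions}
We prove the interpolation theorems of~\cite{LBS} from three short lemmas
(Lemmas~\ref{lem:closure}, \ref{lem:reflect} and~\ref{lem:fundamental}), with no
appeal to normalisation, confluence or the subformula property. We cover
polarities, partitioned contexts, constants and equations, and we obtain
\(r[l/z] \reds t\) when \(t\) is normal. For constants, the statement printed
in~\cite{LBS} has a sign slip. We prove the corrected statement and give a
counterexample to the printed one.

\subparagraph*{Organisation}
Sec.~\ref{sec:stlc} fixes the calculus. Sec.~\ref{sec:split} contains the three
lemmas, and Sec.~\ref{sec:interpolation} reads off the theorems.
Sec.~\ref{sec:choices} compares the proof with the two-stage one,
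Sec.~\ref{sec:related} discusses its sources, and Sec.~\ref{sec:conclusion}
concludes.

\subparagraph*{Notations}
The letters \(i,j\) range over the \emph{colours} \(0\) (source) and \(1\)
(target), and \(p\) over the polarities \(+\) and \(-\). A bar denotes the
opposite colour or polarity. The index \(k\) ranges over \(\{1,2\}\).

\section{The simply-typed \(\lambda\)-calculus with sums}
\label{sec:stlc}

\subsection{Syntax}

\subparagraph*{Types and terms}
Types are generated from a set \(\mathcal{B}\) of base types by \(\top\),
\(\bot\), \(\times\), \(+\) and \(\to\). Every variable has a type and a colour,
and there are infinitely many variables of each type and colour. Terms are built
from variables by the \emph{term formers} of Fig.~\ref{fig:stlc}. They are always
well typed, and carry their types implicitly. Constants are added in
Sec.~\ref{sec:constants}.

\begin{figure}
\[
\frac{}{\star : \top} \qquad
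\frac{t_1 : A_1 \quad t_2 : A_2}{(t_1,t_2) : A_1 \times A_2} \qquad
\frac{x : A \quad t : B}{\lambda x.t : A \to B} \qquad
\frac{t : A_k}{\inj{k} t : A_1 + A_2}
\]
\[
\frac{t : \bot}{\rai t : C} \qquad
\frac{t : A_1 \times A_2}{\pi_k\, t : A_k} \qquad
\frac{t : A \to B \quad u : A}{t\,u : B} \qquad
\frac{t : A_1 + A_2 \quad x_k : A_k \quad u_k : C}
     {\ite(t, x_1.u_1, x_2.u_2) : C}
\]
\caption{Term formers of \stlcp: introductions (above) and eliminations (below)}
\label{fig:stlc}
\end{figure}

We identify terms up to renaming of bound variables. Such a renaming may change
colours, so only the colours of free variables matter. We write \(\fv(t)\) for
the set of free variables of \(t\), and \(\fv_i(t)\) for those of colour \(i\).
A context \(\Gamma\) is a finite set of variables, and \(\Gamma \vdash t : A\)
means that \(t : A\) and \(\fv(t) \subseteq \Gamma\). Substitutions preserve
types and avoid capture.

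\subparagraph*{Vocabulary}
The sets \(A^+\) and \(A^-\) of base types occurring positively and negatively in
\(A\) are given by \(b^+ = \{b\}\), \(b^- = \top^p = \bot^p = \emptyset\), and
\[
(A \times B)^p = (A + B)^p = A^p \cup B^p, \qquad
(A \to B)^p = A^{\bar p} \cup B^p .
\]
For a context, \(\Gamma^p\) is the union of the \(A^p\) over the types \(A\) of
its variables.

\subsection{Reduction and equations}
\label{sec:red}

\subparagraph*{Reduction}
\emph{Eliminations} and \emph{stacks} are the following terms with a hole:%
\footnote{The grammar printed in~\cite{LBS} leaves out \(\rai\hole\), but the
progress theorem there needs it, for instance for \(\rai(\rai x)\).}
\[
e ::= \hole\,u \mid \pi_k\,\hole \mid \ite(\hole, x_1.u_1, x_2.u_2) \mid \rai\hole
\qquad\qquad
E ::= \hole \mid E[e].
\]
One-step reduction \(\ored\) applies, anywhere in a term, a \(\beta\)-rule
\[
(\lambda x.t)\,u \ored t[u/x] \qquad
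\pi_k (t_1,t_2) \ored t_k \qquad
\ite(\inj{k} a, x_1.u_1, x_2.u_2) \ored u_k[a/x_k]
\]
or a \emph{commuting conversion}, where \(x_1,x_2\) are not free in \(e\):
\[
e[\rai s] \ored \rai s \qquad
e[\ite(s, x_1.u_1, x_2.u_2)] \ored \ite(s, x_1.e[u_1], x_2.e[u_2]).
\]
Iterating the last two rules gives, for \(x_1,x_2\) not free in \(E\),
\begin{equation}
\label{eq:comm}
E[\rai s] \reds \rai s \qquad
E[\ite(s, x_1.u_1, x_2.u_2)] \reds \ite(s, x_1.E[u_1], x_2.E[u_2]).
\end{equation}
Reduction preserves types and creates no free variables. A term is \emph{normal}
if no rule applies to it.

We write \(t \join u\) when \(t\) and \(u\) have a common reduct. This relation
is compatible with all term formers, and \(t \reds t' \join u\) implies
\(t \join u\). It is symmetric, and we never need it to be transitive. If
\(t \join u\) and \(u\) is normal, then \(t \reds u\).

\subparagraph*{Equational theories}
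Conversion \(\Gamma \vdash t \equiv u : A\) is the typed congruence generated by
the \(\beta\)- and \(\eta\)-laws of all type formers. The \(\eta\)-laws for
\(s : \bot\) and for \(s : A_1 + A_2\) are, respectively,
\[
w \equiv \rai s
\qquad\text{and}\qquad
w[s/z] \equiv \ite(s,\, x_1.w[\inj{1} x_1/z],\, x_2.w[\inj{2} x_2/z]).
\]
They imply the commuting conversions: take \(w = e[\rai s]\) in the first, and
\(w = e[\ite(z, x_1.u_1, x_2.u_2)]\) followed by \(\beta\) in the second. So for
terms typed in \(\Gamma\), \(t \join u\) implies
\(\Gamma \vdash t \equiv u : A\). This remains true when conversion is enlarged
by any set of equations.

\section{Split terms, tests and reducibility}
\label{sec:split}

Throughout this section we fix four arbitrary sets
\(V_i^p \subseteq \mathcal{B}\). Think of \(V_i^+\) and \(V_i^-\) as the
vocabulary of the assumptions on side \(i\), a conclusion being counted as an
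assumption of the opposite polarity.

\subsection{Terms with an interpolant}

\begin{definition}[Hypotheses, goals, interfaces]
A type \(A\) is an \emph{\(i\)-hypothesis} if \(A^p \subseteq V_i^p\) for both
\(p\), and an \emph{\(i\)-goal} if \(A^p \subseteq V_i^{\bar p}\) for both
\(p\). It is an \emph{\(i\)-interface} if it is an \(i\)-goal and an
\(\bar\imath\)-hypothesis.
\end{definition}

The definition of vocabulary gives the following facts, which we use freely.
\begin{itemize}
\item \(A \times B\), or \(A + B\), is an \(i\)-hypothesis iff \(A\) and \(B\)
  are. The same holds for \(i\)-goals.
\item \(A \to B\) is an \(i\)-hypothesis iff \(A\) is an \(i\)-goal and \(B\) an
  \(i\)-hypothesis. The same holds with ``hypothesis'' and ``goal'' exchanged.
\item The \(i\)-interfaces include \(\top\) and \(\bot\), and are closed under
  \(\times\) and \(+\). If \(N\) is an \(\bar\imath\)-interface and \(M\) an
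  \(i\)-interface, then \(N \to M\) is an \(i\)-interface.
\end{itemize}

\begin{definition}[Split terms]
\label{def:split}
An \emph{\(i\)-splitting} of \(t : A\) consists of an \(i\)-interface \(M\) and
terms \(f : M \to A\) and \(l : M\) such that
\[
f\,l \join t, \qquad \fv(f) \subseteq \fv_i(t), \qquad
\fv(l) \subseteq \fv_{\bar\imath}(t).
\]
We write \(\Spl_i\) for the set of terms, of any type, that have an
\(i\)-splitting.
\end{definition}

In other words, side \(i\) can compute \(t\) after receiving one message \(l\)
from the other side. The next lemma is the only place where interpolants are
built.

\begin{lemma}[Closure]
\label{lem:closure}
Let \(i\) and \(j\) be colours, equal or not.
\begin{enumerate}
\item If \(t \reds t'\) and \(t' \in \Spl_i\), then \(t \in \Spl_i\).
\item \(\Spl_i\) contains the variables of colour \(i\). It is closed under
  every term former, provided the variables that the former binds have colour
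  \(i\).
\item If \(n \in \Spl_j\), and its type \(A\) is a \(j\)-hypothesis and an
  \(i\)-goal, then \(n \in \Spl_i\).
\item Let \(n \in \Spl_j\). If \(n : \bot\), then \(\rai n \in \Spl_i\). If
  \(n : A_1 + A_2\), the variables \(x_k : A_k\) have colour \(j\), and
  \(u_1,u_2 \in \Spl_i\) have the same type, then
  \(\ite(n, x_1.u_1, x_2.u_2) \in \Spl_i\).
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Keep the same splitting, since \(\fv(t') \subseteq \fv(t)\).

(2) Let \(t = \varphi(t_1,\dots,t_d)\), where \(\varphi\) is a term former or,
with \(d = 0\), a variable of colour \(i\). Given \(i\)-splittings
\((M_h,f_h,l_h)\) of the \(t_h\), take
\[
M = M_1 \times \dots \times M_d, \qquad
f = \lambda z.\,\varphi\big(f_1\,(\pi_1 z),\dots,f_d\,(\pi_d z)\big), \qquad
l = (l_1,\dots,l_d),
\]
with \(z\) fresh. Tuples are nested pairs, and \(M = \top\), \(l = \star\) if
\(d = 0\). The former \(\varphi\) binds the same variables in \(f_h\) as in
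\(t_h\), so \(\fv(f) \subseteq \fv_i(t)\). It binds none of the free variables of
the \(l_h\), which have colour \(\bar\imath\). Hence
\(\fv(l) \subseteq \fv_{\bar\imath}(t)\) and
\(f\,l \reds \varphi(f_1\,l_1,\dots,f_d\,l_d) \join t\).

If \(j = i\), then (3) is trivial and (4) is a case of (2). So assume
\(j = \bar\imath\), and let \((N,g,m)\) be a \(j\)-splitting of \(n\). Thus
\(g\,m \join n\), with \(\fv(g) \subseteq \fv_j(n)\) and
\(\fv(m) \subseteq \fv_i(n)\).

(3) The type \(A\) is an \(i\)-interface. Take
\[
M = N \to A, \qquad f = \lambda z.\,z\,m, \qquad l = g,
\]
with \(z\) fresh. Then \(f\,l \ored g\,m \join n\).

(4) If \(n : \bot\), then \(n \in \Spl_i\) by (3), and \(\rai n \in \Spl_i\) by
(2). For \(t = \ite(n, x_1.u_1, x_2.u_2)\), let \((M_k,f_k,l_k)\) be an
\(i\)-splitting of \(u_k\). Take \(M = N \to M_1 + M_2\) and
\[
f = \lambda z.\,\ite(z\,m,\; y_1.f_1\,y_1,\; y_2.f_2\,y_2), \qquad
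l = \lambda y.\,\ite(g\,y,\; x_1.\inj{1} l_1,\; x_2.\inj{2} l_2),
\]
with \(y,y_1,y_2,z\) fresh. As \(x_1\) and \(x_2\) have colour \(j\), they are
not free in \(m\), \(f_1\) or \(f_2\). Hence \(\fv(f) \subseteq \fv_i(t)\) and
\(\fv(l) \subseteq \fv_j(t)\). Two \(\beta\)-steps, then a commuting conversion
and two more \(\beta\)-steps, give
\begin{align*}
f\,l &\reds \ite\big(\ite(g\,m,\; x_1.\inj{1} l_1,\; x_2.\inj{2} l_2),\;
        y_1.f_1\,y_1,\; y_2.f_2\,y_2\big)\\
     &\reds \ite(g\,m,\; x_1.f_1\,l_1,\; x_2.f_2\,l_2) \;\join\; t. \qedhere
\end{align*}
\end{proof}

\subsection{Reducibility for \stlcp}

Item (2) does not suffice for an induction on terms. In a redex
\((\lambda x.t)\,u\), the argument may depend on both sides and have a type that
belongs to neither, so that there is no good colour for \(x\). We strengthen the
induction hypothesis by asking how a term behaves under eliminations.

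\begin{definition}[Tests and reducible terms]
\label{def:red}
We define tests and reducible terms at type \(A\) by induction on \(A\). The
\emph{tests} at \(A\) are the following pairs of a stack, with a hole of type
\(A\), and a colour.
\begin{description}
\item[Stop] \((\hole, i)\), if \(A\) is an \(i\)-goal.
\item[App] \((E[\hole\,u], i)\), if \(A = B \to C\), \(u : B\) is reducible and
  \((E,i)\) is a test at \(C\).
\item[Proj] \((E[\pi_k\,\hole], i)\), if \(A = A_1 \times A_2\) and \((E,i)\) is
  a test at \(A_k\).
\item[If] \((E[\ite(\hole, x_1.u_1, x_2.u_2)], i)\), if \(A = A_1 + A_2\) and
  \(E[u_k[a/x_k]] \in \Spl_i\) for both \(k\) and all reducible \(a : A_k\).
\item[Raise] \((E[\rai\hole], i)\), if \(A = \bot\).
\end{description}
A term \(t : A\) \emph{passes} a test \((E,i)\) if \(E[t] \in \Spl_i\). It is
\emph{reducible} if it passes every test at \(A\).
\end{definition}

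In \textbf{If} and \textbf{Raise}, \(E\) is any stack with a hole of the right
type. The clauses thus mention tests and reducibility only at immediate
subformulas of \(A\), and the definition is well founded. By \textbf{Stop},
\begin{equation}
\label{eq:reify}
\text{a reducible term whose type is an \(i\)-goal belongs to \(\Spl_i\).}
\end{equation}
At hypothesis types the converse holds.

\begin{lemma}[Reflection]
\label{lem:reflect}
If \(n \in \Spl_j\) and its type \(A\) is a \(j\)-hypothesis, then \(n\) is
reducible. In particular, a variable of colour \(j\) whose type is a
\(j\)-hypothesis is reducible.
\end{lemma}

\begin{proof}
The second claim follows from the first by Lemma~\ref{lem:closure}(2). We prove
the first by induction on \(A\), going through the tests with the notation of
Definition~\ref{def:red}.

\textbf{Stop}: This is Lemma~\ref{lem:closure}(3).

\textbf{App}: The type \(B\) is a \(j\)-goal, so \(u \in \Spl_j\)
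by~\eqref{eq:reify}, and \(n\,u \in \Spl_j\) by Lemma~\ref{lem:closure}(2). As
\(C\) is a \(j\)-hypothesis, \(n\,u\) is reducible by induction. So it passes
\((E,i)\).

\textbf{Proj}: Likewise \(\pi_k\,n \in \Spl_j\), so it is reducible by induction
and passes \((E,i)\).

\textbf{If}: Rename \(x_1,x_2\) to be fresh and of colour \(j\). Their types are
\(j\)-hypotheses, so they are reducible by induction. Taking \(a = x_k\) in the
definition of the test gives \(E[u_k] \in \Spl_i\). By
Lemma~\ref{lem:closure}(4), \(\ite(n, x_1.E[u_1], x_2.E[u_2]) \in \Spl_i\).
Conclude by~\eqref{eq:comm} and Lemma~\ref{lem:closure}(1).

\textbf{Raise}: We have \(\rai n \in \Spl_i\) by Lemma~\ref{lem:closure}(4).
Conclude in the same way.
\end{proof}

\begin{lemma}[Fundamental lemma]
\label{lem:fundamental}
If the substitution \(\sigma\) maps each free variable of \(t\) to a reducible
term, then \(t\sigma\) is reducible.
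\end{lemma}

\begin{proof}
By induction on \(t\), for all \(\sigma\). Bound variables are chosen fresh for
\(\sigma\). If \(t\) is a variable, there is nothing to prove.

\emph{Eliminations.} Let \(t = e[s]\), and let \((E,i)\) be a test at the type of
\(t\). By induction \(s\sigma\) is reducible, so it suffices to check that
\((E[e\sigma], i)\) is a test. This is immediate for \(\pi_k\,\hole\) and
\(\rai\hole\). For \(\hole\,u\), the term \(u\sigma\) is reducible by induction.
For \(\ite(\hole, x_1.u_1, x_2.u_2)\), let \(a : A_k\) be reducible. Then
\((u_k\sigma)[a/x_k] = u_k[\sigma, a/x_k]\) is reducible by induction, so it
passes \((E,i)\), as \textbf{If} requires.

\emph{Introductions, against \textbf{Stop}.} The type of \(t\) is an \(i\)-goal,
hence so are the types of its immediate subterms. If
\(t = \lambda x.u : B \to C\), then \(B\) is an \(i\)-hypothesis. In that case
choose \(x\) of colour \(i\), so that it is reducible by
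Lemma~\ref{lem:reflect}, and extend \(\sigma\) by \(x \mapsto x\). In all cases
the immediate subterms of \(t\sigma\) are reducible by induction, and belong to
\(\Spl_i\) by~\eqref{eq:reify}. Lemma~\ref{lem:closure}(2) gives
\(t\sigma \in \Spl_i\).

\emph{Introductions, against the other tests.} There is no other test at
\(\top\). For \(t = \lambda x.v\), \(t = (t_1,t_2)\) and \(t = \inj{k} a\),
plugging \(t\sigma\) into the stack creates a \(\beta\)-redex:
\begin{align*}
E[(\lambda x.v\sigma)\,u] &\ored E[v[\sigma, u/x]], \\
E[\pi_k (t_1\sigma, t_2\sigma)] &\ored E[t_k\sigma], \\
E[\ite(\inj{k} (a\sigma), x_1.u_1, x_2.u_2)] &\ored E[u_k[a\sigma/x_k]].
\end{align*}
By induction \(v[\sigma,u/x]\), \(t_k\sigma\) and \(a\sigma\) are reducible. So
each right-hand side is in \(\Spl_i\), by the clauses \textbf{App},
\textbf{Proj} and \textbf{If} respectively. Conclude by
Lemma~\ref{lem:closure}(1).
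\end{proof}

\begin{corollary}[Splitting]
\label{cor:split}
Suppose that, for both \(j\), the type of every variable in \(\fv_j(t)\) is a
\(j\)-hypothesis. If the type of \(t\) is an \(i\)-goal, then \(t \in \Spl_i\).
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:reflect}, Lemma~\ref{lem:fundamental} applies to the identity
substitution. Conclude by~\eqref{eq:reify}.
\end{proof}

\section{Interpolation}
\label{sec:interpolation}

All that is left is to choose the sets \(V_i^p\).

\subsection{Constant-free theorem}

\begin{theorem}[Interpolation, constant-free]
\label{thm:main}
For every \(\Gamma \vdash t : T\) there are a type \(M\) and terms
\(\Gamma \vdash l : M\) and \(z : M \vdash r : T\) such that
\begin{itemize}
\item \(M^p \subseteq \Gamma^p \cap T^p\) for both polarities \(p\);
\item \(\Gamma \vdash t \equiv r[l/z] : T\), and \(r[l/z] \reds t\) if \(t\) is
  normal.
\end{itemize}
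\end{theorem}

By the remarks on \(\join\) in Sec.~\ref{sec:red}, this is the case
\(\Gamma_1 = \emptyset\) of the following statement.

\begin{theorem}[Interpolation, partitioned context]
\label{thm:part}
Let \(\Gamma\) be the disjoint union of \(\Gamma_0\) and \(\Gamma_1\). For every
\(\Gamma \vdash t : T\) there are a type \(M\) and terms
\(\Gamma_0 \vdash l : M\) and \(\Gamma_1, z : M \vdash r : T\) such that
\(r[l/z] \join t\) and, for both \(p\),
\[
M^p \subseteq \Gamma_0^p \cap (\Gamma_1^{\bar p} \cup T^p).
\]
\end{theorem}

\begin{proof}
Rename the variables so that those of \(\Gamma_i\) have colour \(i\). Set
\(V_0^p = \Gamma_0^p\) and \(V_1^p = \Gamma_1^p \cup T^{\bar p}\). The types in
\(\Gamma_i\) are then \(i\)-hypotheses and \(T\) is a \(1\)-goal, so
Corollary~\ref{cor:split} gives a \(1\)-splitting \((M,f,l)\) of \(t\). Take
\(r = f\,z\) with \(z\) fresh. The required inclusion says exactly that \(M\) is
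a \(1\)-interface.
\end{proof}

\begin{remark}
The auxiliary statement about neutral terms in~\cite[Theorem~23]{LBS} also
follows. Take \(V_i^p = \Gamma_i^p\), and let \(n\) be obtained from a variable
of \(\Gamma_j\) by applications and projections. Its type is a \(j\)-hypothesis.
The types of the arguments are \(j\)-goals, so the arguments are in \(\Spl_j\) by
Corollary~\ref{cor:split}. Hence \(n \in \Spl_j\) by
Lemma~\ref{lem:closure}(2). The cases \(j = 0\) and \(j = 1\) are the two
alternatives of that statement.
\end{remark}

\subsection{Constants and equations}
\label{sec:constants}

Now add a set \(\Cst\) of typed constants to the calculus, and any set of
equations to conversion. The vocabulary of a set of constants is defined as for
a context.

\begin{theorem}[Interpolation, with constants]
\label{thm:const}
Let \(\Cst\) be the disjoint union of \(\Cst_0\) and \(\Cst_1\). For every
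\(\Gamma \vdash t : T\) there are a type \(M\), a term \(\Gamma \vdash l : M\)
with constants in \(\Cst_0\), and a term \(z : M \vdash r : T\) with constants in
\(\Cst_1\), such that
\begin{itemize}
\item \(M^p \subseteq (\Gamma^p \cup \Cst_0^p) \cap (T^p \cup \Cst_1^{\bar p})\)
  for both polarities \(p\);
\item \(\Gamma \vdash t \equiv r[l/z] : T\), and \(r[l/z] \reds t\) if \(t\) is
  normal.
\end{itemize}
\end{theorem}

\begin{proof}
Replace the finitely many constants of \(t\) by fresh variables. Let
\(\Gamma_0\) consist of \(\Gamma\) and the variables replacing constants of
\(\Cst_0\), and let \(\Gamma_1\) consist of the other new variables. Apply
Theorem~\ref{thm:part}, then substitute the constants back. Reduction is stable
under substitution, so \(r[l/z] \join t\), which gives the second item.
\end{proof}

\begin{remark}
The statement in~\cite[Sec.~4.2]{LBS} has \(\Cst_1^{p}\) where we have
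\(\Cst_1^{\bar p}\). The reversal agrees with their Theorem~23, and it cannot be
dropped. Take base types \(a \neq b\), \(\Cst_0 = \emptyset\),
\(\Cst_1 = \{c : a \to b\}\), no equations, and \(x : a \vdash c\,x : b\).
Without the reversal we would get \(M^+ = M^- = \emptyset\), so \(M\) would
denote the same set in every set-theoretic model. Interpreting \(a\) and \(b\) by
a singleton, \(l\) shows that this set is inhabited. Interpreting both by the
empty set, \(r\) shows that it is empty.
\end{remark}

\section{On proof choices: what one stage saves}
\label{sec:choices}

\subparagraph*{Normalisation}
In~\cite{LBS}, interpolation rests on a normalisation proof (Lemmas~12--17,
Theorem~18 and Corollary~19 there), which involves normal forms, neutral forms,
covers, raw values and values. It is followed by a simultaneous induction for
three statements (Theorem~23). Here the reducibility argument already ends with
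the interpolant, and it is shorter than that first stage for two reasons. Stacks
make covers and their lemmas unnecessary, because~\eqref{eq:comm} moves a whole
stack into the branches at once. And reification needs no induction, because it
is the clause \textbf{Stop}. We also avoid quantifying over renamings, but this
saving comes from using named variables, and would be lost with de Bruijn
indices.

\subparagraph*{Normal forms}
Even a reader who takes normalisation for granted gains from
Lemma~\ref{lem:closure}, since it reduces the second stage to a few lines.
Suppose that the free variables are as in Corollary~\ref{cor:split}. Show, by
induction on the grammar of~\cite[Fig.~4]{LBS}, that a normal form whose type is
an \(i\)-goal is in \(\Spl_i\), and that a neutral form whose head has colour
\(j\) is in \(\Spl_j\) and has a \(j\)-hypothesis as its type. A neutral form used
as a normal form is item~(3). The two positive eliminations are item~(4), with
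bound variables of the colour of the head. Every other rule is item~(2). The
source and target subcases merge, because Definition~\ref{def:split} is symmetric
in the colours and allows any type.

\subparagraph*{Cost}
The gain is in the length of the proof, and we claim none in complexity. The
fundamental lemma implicitly evaluates the term, as every reducibility argument
does, and we give no bound on the size of \(M\).

\section{Related work}
\label{sec:related}

\subparagraph*{(Relevant) Interpolation}
The theorem is \Cubric's~\cite{Cubric}, and the closest proof is that of
Lennon-Bertrand and Saurin~\cite{LBS}, from whom we take the calculus and the
statements. The interpolants in Lemma~\ref{lem:closure} are not new. They are
Maehara's conjunction, implication and disjunction~\cite{Maehara}, and the
constructions in items (2) and (3) correspond to the application and demotion
cases of~\cite{LBS}. Our contribution is to state them as closure properties of
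arbitrary terms, and to notice that these properties support a reducibility
argument.

Matthes~\cite{Matthes} treats generalised eliminations,
Kanazawa~\cite{Kanazawa} implicational logics, and Saurin~\cite{Saurin} cut-free
sequent proofs. Osorio-Valencia and Saurin~\cite{OS} allow cuts whose formulas
satisfy a vocabulary condition, and obtain a composite that reduces to the given
proof, cuts included. For a non-normal term we impose no such condition, but
obtain only a common reduct.

\subparagraph*{Reducibility for sums}
Reducibility is due to Tait~\cite{Tait}. Defining it by testing against stacks is
the method of Krivine's realisability~\cite{Krivine} and of the
\(\top\top\)-lifting of Lindley and Stark~\cite{LS}. Abel~\cite{Abel} uses such
orthogonality to handle commuting conversions. Dagand, Rieg and
Scherer~\cite{DRS} present it for the \(\lambda\)-calculus with sums, and point
out that changing the observed property yields other theorems. Our
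Lemma~\ref{lem:fundamental} is an adequacy lemma in this tradition. The terms
reflection and reification come from normalisation by evaluation, for which see
Abel and Sattler~\cite{AS}.

\subparagraph*{Semantic cut elimination}
At the level of provability, the pair formed by~\eqref{eq:reify} and
Lemma~\ref{lem:reflect} is the pattern of Okada's proof of cut
elimination~\cite{Okada} and of the residuated frames of Galatos and
Jipsen~\cite{GJ}. We recall, from Galatos's lectures on residuated frames, that
they have also been applied to amalgamation and interpolation, using a relation
that expresses the existence of an interpolant. We therefore claim no priority
for that idea in the proof-irrelevant setting. We do not know of an earlier use
of it for proof-relevant interpolation.

\section{Conclusion}
\label{sec:conclusion}

\paragraph*{Summary}
Terms with an interpolant are closed under expansion, under term formers, and
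under two ways of passing from one side to the other. These facts are enough for
a reducibility argument, which proves Craig-\Cubric{} interpolation for all terms
of \stlcp{} without going through their normal forms.

\paragraph*{Future work}
The proof is constructive, and it would be instructive to formalise it next to
the development of~\cite{LBS}. One could also try it on calculi whose normal
forms are harder to describe, such as those with control operators.

\paragraph*{Large Language Model Use}
This article, including its proofs, was written by a large language model. The
proofs have not been checked in a proof assistant.

\end{document}
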